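# D-UCT: A short pathwise proof of convergence at the root

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted UCT (D-UCT) is the tree expansion policy of the Dec-MCTS algorithm for multi-robot planning. The main theorem of Best et al. (2018) states that, on a tree of depth $D$ and branching factor $K$, the mean payoff at the root approaches the optimum at rate $O(KD\log t\sqrt{\Upsilon_t/t})$, where $\Upsilon_t$ bounds the number of breakpoints. It also states that the failure probability vanishes. We give a short proof whose only external tool is the Hoeffding–Azuma inequality. The proof makes no independence or drift assumptions about internal nodes and allows every positive exploration constant. It gives the rate in expectation, with high probability and almost surely. Failure has its usual meaning of recommending a suboptimal action; we show that the corresponding claim for the sampled action is false.

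**Keywords**

Monte Carlo tree search, discounted UCB, switching bandits, decentralised planning

## 1 Introduction

Monte Carlo tree search (MCTS) plans by repeatedly sampling paths through a tree of actions. When several robots plan at once, the value of a path changes whenever a teammate revises its plan. Dec-MCTS (Best et al. 2018) responds to these breakpoints with D-UCT, a selection policy that discounts old samples.

D-UCT is difficult to analyse because the payoffs seen at an internal node are produced by learning algorithms further down the tree. These payoffs are dependent and biased, so the index of an optimal child need not be an upper confidence bound on its value. The original proof develops a theory of bandits with such payoffs and passes bias and concentration estimates up the tree.

We pass up a simpler property: at every visit to an optimal node, some child has an index above a fixed threshold. While this property holds, nearly all visits go to optimal children. One of them therefore has many recent samples, and these keep its index above the threshold. The property thus sustains itself, and one short stretch of typical payoffs is enough to start it. We need no regret analysis inside suboptimal subtrees, since all of their leaves are suboptimal.

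### 1.1 Contributions

We prove Theorem 1 of Best et al. (2018) with an explicit leading constant. The original argument has five lemmas. These draw on the regret analysis and self-normalised inequality of Garivier and Moulines (2011), and on five theorems and three lemmas of Kocsis et al. (2006). Ours consists of one union bound, three elementary deterministic lemmas and an induction along a fixed sample path. It uses none of those earlier results.

Section 2 reviews earlier work, and Secs. 3 and 4 define the problem and the policy. Section 5 states the lemmas and proves the theorem. Section 6 concludes, and Appendix A proves the lemmas.

## 2 Related work

### 2.1 Monte Carlo tree search

UCT is due to Kocsis and Szepesvári (2006), with proofs in Kocsis et al. (2006). Shah et al. (2019) point out that the concentration step of that analysis needs a conditional independence property that does not hold. They obtain guarantees for a different policy, with a polynomial exploration bonus. Best et al. (2018) adapt the same concentration step, assuming that payoffs at internal nodes eventually become independent. D-UCT has since been reused, for example by Nguyen et al. (2024), but we know of no other proof of its convergence rate.

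Coquelin and Munos (2007) apply Azuma's inequality to the noise at every node and then argue by induction on a single event. We borrow this structure. Their policy enlarges the bonuses so that all indices are valid confidence bounds, whereas we analyse D-UCT unchanged.

### 2.2 Switching bandits

Garivier and Moulines (2011) analyse discounted UCB (D-UCB) with a fixed discount factor. Our Lemma 2 adapts their count of pulls of arms with small discounted weight. The deficit used in Lemma 4 is the waiting time of Lindley (1952), also known as the CUSUM statistic (Page 1954). Showing separately that an optimal arm takes the lead and then keeps it is familiar from the analysis of subsampling policies (Chan 2020; Baudry et al. 2021).

## 3 Problem statement

Consider a tree of depth $D\ge1$ and branching factor $K\ge2$. In round $u$, the search descends from the root to a leaf $\ell_u$ and receives a payoff $F_u\in[0,1]$, which is credited to every node on the path. Let $\nu_u$ be the conditional mean of $F_u$ given $\ell_u$ and all earlier rounds. We call $\xi_u:=F_u-\nu_u$ the *noise*.

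**Assumption 1.** *There are a round $T$ and numbers $\mu_\ell\in[0,1]$ such that $\nu_u=\mu_{\ell_u}$ for all $u>T$.*

This holds when the leaf payoffs are independent and their distributions change at finitely many breakpoints, the last of which is $T$.

The policy is tuned by a known bound on the expected number of breakpoints. Best et al. write this bound as $\mathbb E[\Upsilon_n]$, which we shorten to $\Upsilon_n$.

**Assumption 2.** *The sequence $\Upsilon_n\ge0$ is nondecreasing with limit $\Upsilon\in(0,\infty)$, and*
$$\gamma_n:=1-\sqrt{\Upsilon_n/(16n)}\ \ge\ 1/2 .$$

This follows from their Assumption 2 and their requirement that $\gamma\in(1/2,1)$.

Let $\mu^*:=\max_\ell\mu_\ell$, and let $m$ be the number of leaves attaining it. A node is *optimal* if its subtree contains such a leaf, and *suboptimal* otherwise. Fix a gap $\Delta\in(0,1]$ such that $\mu_\ell\le\mu^*-\Delta$ for every suboptimal leaf. A round that ends at a suboptimal leaf is a *miss*.

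We study the mean payoff at the root, $\bar F_t:=\frac1t\sum_{u\le t}F_u$. The search *fails* at time $t$ if some child of the root with the highest empirical mean payoff is suboptimal. This is the usual notion of failure for UCT; see, e.g., Theorem 11 of Busatto-Gaston et al. (2020), and Remark 2 below.

## 4 D-UCT

Each internal node is a bandit whose rounds are the visits to that node, as in the analysis of Best et al. Suppose the node has been visited $n$ times, and give its $i$th visit the weight $\gamma_n^{\,n-i}$. For a child $j$, let $N_j$ be the total weight of the visits that selected $j$, and let $A_j$ be the weighted average of their payoffs. With $N:=\sum_jN_j$, the *index* of $j$ is
$$U_j:=A_j+2C_p\sqrt{\frac{\log N}{N_j}},\tag{1}$$
where $U_j:=\infty$ if $N_j=0$. The next visit selects a child of largest index, with any tie-breaking rule. Best et al. require $C_p>1/\sqrt8$; we need only $C_p>0$.

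## 5 Analysis

Section 5.1 collects four facts about individual nodes, and Sec. 5.2 combines them. Implied constants and the meaning of "large" may depend on $K$, $D$, $\Delta$, $C_p$, $T$, the sequence $(\Upsilon_n)$ and any fixed exponents. They never depend on the sample path.

### 5.1 D-UCB at a single node

#### 5.1.1 Technical preliminaries

Fix a large horizon $t$ and put
$$\lambda:=\log t,\qquad b:=\lceil\lambda^2\rceil,\qquad \epsilon:=\frac\Delta6,\qquad \theta:=\mu^*-3\epsilon,\qquad L:=\frac{(2+C_p^2)\lambda}{\epsilon^2}.$$

A visit to an internal node is a *probe* if the selected child has $N_j\le L$. A *run* is a set of consecutive visits to one node, and $(a,k]$ denotes the run of visits numbered $a+1,\dots,k$. A run is *$h$-calm* if every subrun $I$ satisfies
$$\Big|\sum_{I}\xi\Big|\le\epsilon|I|+h .$$
Finally, if $Y_1,Y_2,\dots$ are the payoffs of the successive visits to node $j$, its *deficit* after $k$ visits is
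$$Q_j(k):=\max_{0\le a\le k}\ \sum_{a<i\le k}(\mu^*-2\epsilon-Y_i).\tag{2}$$

#### 5.1.2 Theoretical analysis

The first two lemmas hold for arbitrary payoffs in $[0,1]$. They say that discounting forces some exploration, but not much.

**Lemma 1.** No Starvation. *Let $c:=4^{-D}$. For large $s$, every node has been visited at least $s^c$ times by round $s$.*

**Lemma 2.** Number of Probes. *Fix $\beta>0$. For large $t$, the following hold at every internal node.*

*(i) The first $n$ visits contain at most $K(2L+1)\lceil\sqrt{\Upsilon n}\rceil$ probes.*

*(ii) Any run of at most $2b^2$ visits after round $t^\beta$ contains $O(\lambda)$ probes.*

*(iii) At any visit after round $t^\beta$, each of the previous $b$ visits has weight at least $1/2$, and $\log N=\Omega(\lambda)$.*

The next lemma contains all the concentration that we need.

**Lemma 3.** Typical Noise. *For large $t$, the following event $G_t$ has probability at least $1-t^{-3}$.*

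*(i) The first $t$ visits to each node form a $(\lambda/\epsilon)$-calm run.*

*(ii) Whenever a run of $2b^2$ of these visits is cut into $b$ consecutive blocks of length $2b$, at least half of the blocks are $\sqrt\lambda$-calm.*

*(iii) $\big|\sum_{u\le t}\xi_u\big|\le\sqrt{2t\lambda}$.*

These statements involve only undiscounted sums. Summation by parts converts such sums into bounds on the indices.

**Lemma 4.** Index Bounds. *For large $t$, on $G_t$, consider a visit to the parent of $j$ in the first $t$ rounds. Let $k$ be the number of earlier visits to $j$.*

*(i) If $j$ is suboptimal and $U_j\ge\theta$, then $N_j\le L$.*

*(ii) If $N_j\ge Q_j(k)/\epsilon$, then $U_j\ge\theta$.*

### 5.2 D-UCB on the whole tree

**Theorem 1.** *Run D-UCT under Assumptions 1 and 2, and define*
$$\rho_t:=\frac{80(2+C_p^2)\sqrt m}{\Delta^2}\;KD\log t\,\sqrt{\frac{\Upsilon_t}{t}} .$$
*There is a $t_0$ such that, for every $t\ge t_0$,*
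$$\mathbb E\,|\bar F_t-\mu^*|\le\rho_t .\tag{3}$$
*Moreover, with probability at least $1-t^{-3}$, we have $|\bar F_t-\mu^*|\le\rho_t$ and the search does not fail at time $t$. Almost surely, both of these hold for all large $t$.*

**Proof.** Work on $G_t$. Call a visit *safe* if some child has index at least $\theta$. By Lemma 4(i),
$$\text{a safe visit that selects a suboptimal child is a probe.}\tag{4}$$

*Claim. For every optimal internal node $v$ and every fixed $\alpha\in(0,1)$, if $t$ is large then all visits to $v$ in rounds $(t^\alpha,t]$ are safe.*

We use induction on the height of $v$. Put $\beta:=c\alpha/3$ and $k_0:=\lceil t^{2\beta}\rceil$. Call a visit *early* if it occurs by round $t^\beta$, and *late* if it occurs in rounds $(t^\beta,t]$. We may assume that $t^\beta\ge T$.

By the induction hypothesis with exponent $\beta$, all late visits to optimal internal nodes strictly below $v$ are safe. This is vacuous at height one. By Lemma 1, every child of $v$ has had at least $t^{3\beta}\ge k_0+2b^2$ visits by round $t^\alpha$.

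*Step 1: Optimal children have small deficits.* Let $j$ be an optimal child of $v$. A late miss through $j$ steps from some optimal node in the subtree of $j$ to a suboptimal child. By (4), it is a probe at that node. Applying Lemma 2(ii) to the $O(1)$ internal nodes of the subtree shows that
$$\text{any run of at most }2b^2\text{ late visits to }j\text{ contains }O(\lambda)\text{ misses.}\tag{5}$$

Now take a run $(a,k]$ of visits to $j$, completed by round $t$, with $k\ge k_0$. By (5), it contains at most $\big(1+\frac{k-a}{2b^2}\big)O(\lambda)$ late misses. It contains at most $t^\beta$ early visits, and if it contains any then $k-a\ge t^{2\beta}-t^\beta$. Hence at most $\epsilon(k-a)+O(\lambda)$ of its visits are early or misses. All the others have $\nu=\mu^*$. By Lemma 3(i), the noise contributes at most a further $\epsilon(k-a)+\lambda/\epsilon$ to the sum in (2). Therefore, up to round $t$,
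$$Q_j(k)=O(\lambda)\qquad\text{for all }k\ge k_0.\tag{6}$$

*Step 2: Some $b$ consecutive visits to $v$ are safe.* Let $j$ be the last of the optimal children to complete $k_0$ visits. Its next $2b^2$ visits are late and occur by round $t^\alpha$. Cut them into $b$ blocks of length $2b$. At least $b/2$ blocks are $\sqrt\lambda$-calm by Lemma 3(ii), and only $O(\lambda)$ contain a miss by (5). So some block $(s,s+2b]$ is $\sqrt\lambda$-calm and contains no miss.

On any subrun $(a,k]$ of this block, the sum in (2) is at most $\sqrt\lambda-\epsilon(k-a)$. For $s+b\le k<s+2b$, separating the cases $a\ge s$ and $a<s$ gives
$$Q_j(k)\le\max\big\{\sqrt\lambda,\ Q_j(s)+\sqrt\lambda-\epsilon b\big\}=\sqrt\lambda,$$
where the equality uses (6) and $b\ge\lambda^2$.

Consider the visits to $v$ at which the number $k$ of earlier visits to $j$ lies in this range. They are consecutive, there are at least $b$ of them, and they end by round $t^\alpha$. Each is safe. If $N_j\ge\sqrt\lambda/\epsilon$, this follows from Lemma 4(ii). Otherwise, by Lemma 2(iii), the exploration bonus in (1) is $\Omega(\lambda^{1/4})$, which alone exceeds $\theta$.

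*Step 3: Safety persists.* Consider any subsequent visit to $v$, up to round $t$, whose $b$ predecessors are safe. By (4) and Lemma 2(ii), at least $b/2$ of those predecessors selected optimal children. By Lemma 2(iii), some optimal child $j'$ therefore has $N_{j'}\ge b/(4K)$.

By the choice of $j$, the child $j'$ has had at least $k_0$ visits, so its deficit is $O(\lambda)$ by (6). Lemma 4(ii) now shows that the present visit is safe too. Repeating this argument proves the claim.

*The rate.* Let $R_t$ be the number of misses, and $t_v$ the number of visits to $v$, in the first $t$ rounds. Apply the claim with $\alpha=1/2$. By (4), every miss after round $\sqrt t$ is a probe at some optimal internal node.

Each depth has at most $m$ optimal nodes, and their counts $t_v$ sum to at most $t$. Lemma 2(i) and the Cauchy–Schwarz inequality give
$$R_t\le\sqrt t+K(2L+1)\sum_{\substack{v\text{ optimal,}\\ \text{internal}}}\big\lceil\sqrt{\Upsilon t_v}\big\rceil\le\sqrt t+KD(2L+1)\big(m+\sqrt{m\Upsilon t}\big).\tag{7}$$
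Since $2L=72(2+C_p^2)\lambda/\Delta^2$ and $\Upsilon_t\to\Upsilon$, the right side is $(0.9+o(1))\,t\rho_t$. By Lemma 3(iii),
$$|\bar F_t-\mu^*|\le\frac{T+R_t+\sqrt{2t\lambda}}{t}\le(0.9+o(1))\rho_t .$$
The complement of $G_t$ adds at most $t^{-3}$ to the expectation, which proves (3).

*Failure.* A most visited child of the root has at least $t/K>R_t$ visits, so it is optimal. By Lemma 3(i), its empirical mean is at least
$$\mu^*-\epsilon-K(T+R_t+\lambda/\epsilon)/t=\mu^*-\epsilon-o(1).$$
By Lemmas 1 and 3(i), the empirical mean of each suboptimal child is at most
$$\mu^*-5\epsilon+(T+\lambda/\epsilon)/t^c=\mu^*-5\epsilon+o(1).$$
Thus the search does not fail on $G_t$. Since $\sum_t t^{-3}<\infty$, the almost sure statement follows from the Borel–Cantelli lemma. □

**Remark 1.** Theorem 1 gives equation (17) of Best et al. (2018), whether its left side is read as a bias or as a random error. Their analysis takes the best arm to be unique, and its constants also involve $C_p^2$ and inverse squared gaps. For $m=1$, our leading constant depends on nothing else. Ties cost the factor $\sqrt m$.

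The threshold $t_0$ plays the role of their unquantified transitory periods $T_0$ and $T_p$. It must depend on the last breakpoint: if all payoffs are zero until round $T$, the bias is at least $\mu^*T/t$ for $t\ge T$. Since the error never exceeds 1, the $O(\cdot)$ bound extends, with a larger constant, to all $t\ge2$ with $\Upsilon_t>0$. △

**Remark 2.** Lemma 4 of Best et al. writes the failure probability as $\mathbb P(I_t\ne i^*)$, where $I_t$ denotes the arm *sampled* in round $t$. Read literally, this need not tend to zero. Take $D=1$ and $K=2$, with constant payoffs $1$ and $0$ and deterministic tie-breaking. The search is then deterministic, and by Lemma 1 it samples the worse arm infinitely often. Hence $\mathbb P(I_t\ne i^*)=1$ for infinitely many $t$.

This is why we define failure through the recommended action. For the sampled action, (7) gives convergence on average: for large $t$,
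$$\frac1t\sum_{u\le t}\mathbb P(I_u\text{ is suboptimal})\le\frac{\mathbb E R_t}{t}\le\rho_t .$$
△

**Remark 3.** Breakpoints may be random. If the schedule of payoff distributions is drawn independently of the search, Theorem 1 applies conditionally on that schedule. Further, Lemma 3 does not use Assumption 1, and the argument on $G_t$ is pathwise. The almost sure conclusions therefore hold for any almost surely finite $T$, even one that depends on the search. In particular, the failure probability still tends to zero. △

## 6 Conclusion and future work

The convergence rate of D-UCT follows from counting probes. After a transitory period, the search leaves the optimal paths only to probe a child of small discounted weight. With a unique optimal leaf, each of the $D$ internal nodes on its path makes $O(K\log t\sqrt{\Upsilon t})$ probes.

Like the original theorem, our result is asymptotic, and the threshold $t_0$ produced by the proof is very large. Long transitory periods are unavoidable for UCT (Coquelin and Munos 2007). Determining their length for D-UCT, and treating unboundedly many breakpoints, are natural next questions.

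## A Appendix: Proofs

### A.1 Proof of Lemma 1

It suffices to show that, for large $n$, the first $n^3$ visits to a node select each child at least $n$ times. We can then iterate down the tree, since $\lceil s^c\rceil^{3^D}\le s$ for large $s$.

Suppose that child $j$ is selected fewer than $n$ times. Then one of the $n$ consecutive groups of $n^2$ visits avoids $j$. Among the last $K$ visits of that group, some other child $j'$ is selected twice. At the second of these two visits we have $N_{j'}\ge2^{-K}$ and $3/2\le N\le n^3$, so $U_{j'}=O(\sqrt{\log n})$.

At the same visit, the discount factor satisfies $1-\gamma=\Omega(n^{-3/2})$. Hence
$$N_j\le n\gamma^{\,n^2-K}\le e^{-\Omega(\sqrt n)} .$$
This gives $U_j\ge e^{\Omega(\sqrt n)}>U_{j'}$, contradicting the selection of $j'$. □

### A.2 Proof of Lemma 2

For $i\le n$, Bernoulli's inequality and the bound $n-i\le2\sqrt n(\sqrt n-\sqrt i)$ give
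$$\gamma_n^{\,n-i}\ \ge\ 1-(n-i)\sqrt{\frac{\Upsilon}{16n}}\ \ge\ 1-\frac{\sqrt{\Upsilon n}-\sqrt{\Upsilon i}}2 .\tag{8}$$
Assign the $i$th visit to *epoch* $\lceil\sqrt{\Upsilon i}\rceil$. By (8), at any visit, all earlier visits of the same epoch have weight at least $1/2$. A child already selected more than $2L$ times in the epoch therefore has $N_j>L$. So each epoch contains at most $K(2L+1)$ probes, which proves (i).

After round $t^\beta$, the node has had $n\ge t^{c\beta}$ visits by Lemma 1. Then $\sqrt{\Upsilon(n+2b^2)}-\sqrt{\Upsilon n}<1$, so a run of at most $2b^2$ visits meets at most two epochs. This proves (ii).

By the first inequality in (8), the most recent $\Omega(\sqrt n)=\Omega(t^{c\beta/2})$ visits each have weight at least $1/2$. This proves (iii). □

### A.3 Proof of Lemma 3

We use the Hoeffding–Azuma inequality (Hoeffding 1963; Azuma 1967) in the following form. Let $X_1,\dots,X_r$ be martingale differences, each of which lies in an interval of length 1 determined by the past. Then, for $x>0$,
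$$\mathbb P\big(|X_1+\dots+X_r|>x\big)\le2e^{-2x^2/r}.$$

Let the search run forever, so that by Lemma 1 every node is visited infinitely often. Whether round $u$ visits a given node is decided before $F_u$ is drawn. Given everything up to that draw, $\xi_u$ has mean zero and lies in $[-\nu_u,1-\nu_u]$. The inequality therefore applies to the noise on successive visits to any node.

Since $(\epsilon|I|+h)^2\ge4\epsilon h|I|$, a union bound over subruns gives, for fixed $a$ and $r$,
$$\mathbb P\big((a,a+r]\text{ is not }h\text{-calm}\ \big|\ \text{the history before this run}\big)\le2r^2e^{-8\epsilon h}.\tag{9}$$

Taking $r=t$ and $h=\lambda/\epsilon$ shows that (i) fails with probability at most $2t^{-6}$ per node.

For $r=2b$ and $h=\sqrt\lambda$, the right side of (9) is at most $1/16$ when $t$ is large. By successive conditioning and a union bound over sets of blocks, more than half of $b$ given consecutive blocks fail to be calm with probability at most $2^b16^{-b/2}=2^{-b}$. There are $O(t)$ choices of node and starting visit in (ii).

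Finally, (iii) fails with probability at most $2t^{-4}$. The total is $O(t^{-6}+t2^{-b}+t^{-4})$, which is at most $t^{-3}$ for large $t$. □

### A.4 Proof of Lemma 4

Both statements are immediate if $k=0$. Otherwise, the payoffs $Y_1,\dots,Y_k$ of $j$ carry weights $0<w_1\le\dots\le w_k\le1$ whose sum is $N_j$. Put $w_0:=0$. For any real numbers $z_i$,
$$\sum_{i=1}^kw_iz_i=\sum_{a=0}^{k-1}(w_{a+1}-w_a)\sum_{a<i\le k}z_i\ \le\ \max_{0\le a\le k}\ \sum_{a<i\le k}z_i .\tag{10}$$

Taking $z_i=\mu^*-2\epsilon-Y_i$ gives $A_j\ge\mu^*-2\epsilon-Q_j(k)/N_j$, which proves (ii).

For (i), take $z_i=Y_i-(\mu^*-5\epsilon)$. All but at most $T$ visits to the suboptimal node $j$ have $\nu\le\mu^*-6\epsilon$. By Lemma 3(i), the right side of (10) is then at most $T+\lambda/\epsilon\le2\lambda/\epsilon$. Since $N\le t$, the exploration bonus is at most
$$2C_p\sqrt{\lambda/N_j}\le\epsilon+\frac{C_p^2\lambda}{\epsilon N_j}.$$
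Together these give
$$U_j\le\mu^*-4\epsilon+\frac{(2+C_p^2)\lambda}{\epsilon N_j}=\theta-\epsilon+\frac{\epsilon L}{N_j},$$
which is less than $\theta$ whenever $N_j>L$. □
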